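# A Unified Phase Diagram for Benign Overfitting in Two-Layer ReLU CNNs on XOR Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meng, Zou and Cao located the transition between benign and harmful overfitting for two-layer ReLU CNNs on XOR-type data when the angle $\theta$ between the features exceeds $60^\circ$. They left open whether a single condition governs all angles. We give such a condition and compute the limiting test error, for every angle and for label noise approaching $1/2$, over an explicit range of initialization scales. There are two transitions. One comes from memorized noise. The other comes from the random imbalance between clusters, and it makes overfitting harmful for nearly parallel features even when the noise is negligible. For fixed angle, label noise and target loss, the dimension need only be nearly linear in the sample size. For arbitrarily small initialization, we extend the known range of angles from $60^\circ$ to $45^\circ$.

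## 1 Introduction

An over-parameterized model can fit noisy labels and still predict almost optimally. After the work of Bartlett et al. (2020) on linear regression, this "benign overfitting" was proved for linear classifiers (Chatterji and Long, 2021) and for two-layer networks on data with a linear Bayes rule (Frei et al., 2022; Cao et al., 2022; Kou et al., 2023).

Meng, Zou and Cao (2024), cited below as MZC, treated XOR-type data, on which linear rules fail. Let $n$ be the sample size, $d$ the dimension, $m$ the width, $\|\mu\|$ the signal strength, $\sigma_p$ the noise level and $p$ the flipping probability. For small $p$ and $d=\widetilde\Omega(n^2+n\|\mu\|^2/\sigma_p^2)$, their first theorem places the transition at $n\|\mu\|^4\asymp\sigma_p^4d$, provided $\cos\theta<1/2$. Their second theorem allows $1-\cos\theta=\widetilde\Omega(n^{-1/2})$, with a larger dimension and a particular initialization. It gives benign overfitting if $\|\mu\|^4(1-\cos\theta)^2\ge\widetilde\Omega(m^2\sigma_p^4d)$ and harmful overfitting if $\|\mu\|^4\le\widetilde O(m\sigma_p^4d)$. These two conditions do not meet, and neither improves with $n$.

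We keep their data model, network and algorithm. Our contributions are the following.

1. **The exact test error at every angle.** Let $\Delta=(1-2p)\sin^2\theta$. If $\sqrt n\,\Delta\to\infty$, a suitably initialized, sufficiently wide CNN has test error
$$p+(1-2p)\left[\Phi\!\left(-\frac{\Delta}{2}\sqrt{\frac{n\|\mu\|^4}{\sigma_p^4d}}\right)+o(1)\right].$$
For small angles, this weakens the sufficient condition of MZC by a factor $nm^2$. The formula for general widths also closes the gap in their second theorem.

2. **A second transition.** Benign overfitting also requires $\sqrt n\,\Delta\to\infty$. We find the limiting law of the test error when $\sqrt n\,\Delta$ tends to a positive constant.

3. **Weaker assumptions on the data.** We allow $1-2p$ to be as small as $\widetilde\Theta(n^{-1/2})$. For fixed $\theta$, $p$ and target loss, $d=\widetilde\Omega(n)$ replaces $d=\widetilde\Omega(n^2)$.

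4. **Arbitrarily small initialization.** Items 1–3 need a lower bound on the initialization scale. Without it, we extend the first theorem of MZC to $\cos\theta\le1/\sqrt2$ and add a matching exponential lower bound.

Section 2 gives the setting, Section 3 the results and Section 4 the main ideas. Section 5 lists what remains open. All proofs are in the appendices.

### 1.1 Additional Related Works

**Benign overfitting in classification.** Hashimoto et al. (2025) treat linear classifiers under weak distributional assumptions. Karhadkar et al. (2024) reach $d=\Omega(n)$ for leaky ReLU networks with the hinge loss on linearly separable data. Like them, we control the noise through its singular values. Shang et al. (2024) train both layers of a ReLU CNN, and Xiang and Chakraborty (2026) study filter alignment. Both use linearly separable signals.

**Learning XOR.** Xu et al. (2024) prove benign overfitting of fully connected networks on XOR clusters with orthogonal means, small label noise and $d\gtrsim n^2\|\mu\|^2$. Glasgow (2024), Braun and Imaizumi (2026), and LaBonte and Muthukumar (2026) study feature learning in other XOR models. We know of no earlier formula for the test error in the present model, and no earlier proof of the second transition.

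### 1.2 Notation

All parameters may depend on $n$, and limits are taken as $n\to\infty$. "With high probability" (w.h.p.) means with probability tending to one. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants, and tildes hide logarithms. We write $o_P$ and $O_P$ for orders in probability, $\Phi$ for the standard normal distribution function, and $x_+=\max\{x,0\}$.

## 2 XOR-Type Data and the Two-Layer CNN

**Definition 2.1** (MZC). Fix $u,v\in\mathbb R^d$ with common norm $\|\mu\|$ and angle $\theta\in(0,\pi/2]$. A sample is drawn as follows.

1. The signal $\mu$ is uniform on $\{\pm u,\pm v\}$. The clean labels are $\bar y_{\pm u}=1$ and $\bar y_{\pm v}=-1$.
2. The noise $\xi$ is an independent $N(0,\sigma_p^2I)$ vector in $\{u,v\}^\perp$. The input $x$ consists of the patches $\mu$ and $\xi$ in random order.
3. The label is $y=\zeta\bar y_\mu$, where $\zeta$ is an independent sign with $P(\zeta=-1)=p<1/2$.

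The network and the training loss are
$$f(W,x)=\frac1m\sum_{j=\pm1}\sum_{r=1}^m j\big[\langle w_{j,r},\mu\rangle_++\langle w_{j,r},\xi\rangle_+\big],\qquad \widehat L(W)=\frac1n\sum_{i=1}^n\log\big(1+e^{-y_if(W,x_i)}\big).$$
We run $T$ steps of gradient descent with step size $\eta$ from independent $N(0,\sigma_0^2)$ entries, where $\sigma_0>0$. The ReLU derivative at zero is zero.

The test error is $R=P(y\ne\operatorname{sgn}f(W^{(T)},x))$, with $\operatorname{sgn}0=1$. We work with the normalized excess error
$$\mathcal E=\frac{R-p}{1-2p}=P\big(\operatorname{sgn}f(W^{(T)},x)\ne\bar y_\mu\big).$$

## 3 Main Results

Put $D=d-2$, $c=\cos\theta$, $q=1-2p$, $\Delta=q\sin^2\theta$ and $\Delta_*=\max\{\Delta,n^{-1/2}\}$. Define
$$\alpha=\sqrt{\frac nD},\qquad\lambda=\frac{n\|\mu\|^2}{\sigma_p^2D},\qquad s=\sigma_0\sigma_p\sqrt D,\qquad\gamma=\frac{\eta\sigma_p^2D}{nm}.$$
The last three are the normalized signal strength, initialization scale and step size.

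**Condition 3.1.** For some $\Lambda\ge\log(nmdT)$, the following hold.

1. Dimension: $\alpha,\lambda\le\Lambda^{-10}$.
2. Width, sample size and label noise: $m,n\ge\Lambda^{10}$ and $q\ge\Lambda/\sqrt n$.
3. Initialization: $s\le\Lambda^{-10}$ and $\sigma_0\|\mu\|\le\Lambda^{-10}(\lambda\Delta_*+\alpha)$.
4. Step size: $1/T\le\gamma\le\min\{\Lambda^{-10}\Delta_*,\,n/\sqrt D\}$.
5. Either (a) $D\ge\Lambda^{20}n^2$, or (b) $\gamma T\le\Lambda$.

Reaching training loss $\varepsilon$ will take $\gamma T\asymp1/\varepsilon$. Alternative (a) is the dimension assumption of MZC and costs factors $\operatorname{polylog}(1/\varepsilon)$. Alternative (b) removes $n^2$ and costs factors $\operatorname{poly}(1/\varepsilon)$.

### 3.1 All Angles

Let $\Psi(x)=x+e^x-1$, $L_t=\Psi^{-1}(\gamma t/2)$ and $L=L_T$. Define
$$V^2=\frac{\alpha^2L^2}{4}+\Big(1-\frac1\pi\Big)\frac{s^2}{m},\qquad S=\frac{\lambda\Delta L}{4V}.$$

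**Theorem 3.2.** Assume Condition 3.1 and
$$s\ge\Lambda^{10}\alpha/\Delta_*.\tag{1}$$

1. W.h.p. $\widehat L(W^{(T)})\le5/(\gamma T)$. Under 5(a), w.h.p. every training label is fitted.
2. If $\sqrt n\,\Delta\to\infty$, then $\mathcal E=\Phi(-S)+o_P(1)$. Moreover, w.h.p. $\mathcal E\le2e^{-c_0S^2}$ for an absolute constant $c_0>0$.
3. If $\sqrt n\,\Delta\to\kappa\in(0,\infty)$ and $S\to S_\infty\in[0,\infty]$, then $\mathcal E$ converges in law to
$$\frac14\sum_{k=1}^2\Big[\Phi\big(-S_\infty(1+\Gamma_k)\big)+\Phi\big(-S_\infty(1-\Gamma_k)\big)\Big],\qquad\Gamma_k=\Big(\frac{\sqrt8\,|Z_k|}{\kappa}-\frac12\Big)_+,$$
where $Z_1,Z_2$ are independent standard normal variables.
4. If $\sqrt n\,\Delta\to0$, then $\mathcal E\ge1/4-o_P(1)$.

Consequently, $\mathcal E\to0$ in probability **if and only if** $S\to\infty$ and $\sqrt n\,\Delta\to\infty$.

The requirements on $\sigma_0$ are compatible whenever $D\ge\Lambda^{80}n/\Delta_*^2$. Indeed, take equality in (1), and use $\sigma_0\|\mu\|=s\sqrt{\lambda/n}\le\Lambda^{10}\alpha\sqrt\lambda$ and $\lambda\Delta_*+\alpha\ge2\sqrt{\lambda\Delta_*\alpha}$. This bound on $D$ is never more than $\Lambda^{80}n^2$, and it is nearly linear for fixed $\theta$ and $p$.

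With this initialization and $m\ge\Lambda^{21}/\Delta_*^2$, we have $S\sim\lambda\Delta/(2\alpha)$, which is the formula in the introduction. The criterion for benign overfitting becomes
$$n(1-2p)^2\sin^4\theta\cdot\min\Big\{\frac{\|\mu\|^4}{\sigma_p^4d},\,1\Big\}\to\infty.$$

Up to logarithmic factors, the hypotheses of the second theorem of MZC imply ours. Their choice $\sigma_0=nm\operatorname{polylog}(d)/(\sigma_pd)$ makes the second term of $V^2$ dominant. The threshold in their setting is therefore
$$\|\mu\|^4(1-\cos\theta)^2=\widetilde\Theta(m\sigma_p^4d).$$

Parts 3 and 4 show that a lower bound on $1-\cos\theta$, which MZC assume, is necessary in our range of parameters. For example, when $S_\infty=\infty$ in part 3, $4\mathcal E$ is asymptotically binomial with parameters $2$ and $2\Phi(-3\kappa/\sqrt{32})$.

### 3.2 All Small Initializations

**Theorem 3.3.** Assume Condition 3.1 with 5(a), and let $s\le\alpha\sqrt m$, $\cos\theta\le1/\sqrt2$ and $p\le1/100$. Put $S_0=\lambda/\alpha=\sqrt{n\|\mu\|^4/(\sigma_p^4D)}$. There are absolute constants $c_0,C>0$ such that w.h.p. every training label is fitted, $\widehat L(W^{(T)})\le5/(\gamma T)$, and
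$$\tfrac13\Phi(-CS_0)\le\mathcal E\le2e^{-c_0S_0^2}.$$

Up to logarithmic factors, these hypotheses cover those of the first theorem of MZC. Our probability statements are asymptotic, whereas theirs track a failure probability.

## 4 Overview of Proof Technique

**Signal learning as a reflected motion.** A positive filter aligned with $u$ is pushed away from both $v$ and $-v$. It therefore slides along $v^\perp$ and gains correlation with $u$ at a rate proportional to $\sin^2\theta$. Sliding continues while the gradient weight of cluster $v$ exceeds $\cos\theta$ times that of cluster $u$. Cluster sizes fluctuate at relative order $n^{-1/2}$, which causes the second transition.

**Comparison on average.** We thus need the cluster weights up to an error $o(\Delta_*)$ times the typical loss derivative. Following the "virtual sequence" idea of MZC, we compare training with decoupled scalar recursions. MZC initialize at a scale large enough to freeze the activation of each filter on noise from its own class. At that scale the initialization dominates the test noise.

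We instead let activations change. Changes cause errors in the loss derivatives, these errors cause cross-talk between samples, and cross-talk causes further changes. Lemma C.4 shows that this loop contracts on average. Counting activation changes through small initial pre-activations is borrowed from the kernel-regime literature (Du et al., 2019; Allen-Zhu et al., 2019).

**A Gaussian limit for the test noise.** The part of a filter orthogonal to all training patches never moves. We linearize the ReLU around this part. The response to fresh noise then splits into two independent, asymptotically Gaussian terms, whose variances are the two terms of $V^2$.

## 5 Conclusions

We obtained one criterion for benign overfitting at all angles, together with the limiting test error. Two cases remain open. One is $\theta<45^\circ$ with initialization below (1), where we cannot prove that the two classes stay balanced. The other is the strong-signal regime $\lambda\gtrsim1$, which MZC also exclude.

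## Appendix A. Noise Decomposition and Update Rules

Let $\psi(x)=1/(1+e^x)$ and define
$$f_i(t)=y_if(W^{(t)},x_i),\qquad g_i(t)=\psi(f_i(t)),\qquad A_i(t)=\gamma\sum_{t'<t}g_i(t').$$
For a triple $(j,r,i)$, define
$$h_{j,r,i}(t)=\langle w_{j,r}^{(t)},\xi_i\rangle,\qquad\chi_{j,r,i}(t)=\mathbf 1\{h_{j,r,i}(t)>0\},\qquad\rho_{j,r,i}(t)=\gamma\sum_{t'<t}g_i(t')\chi_{j,r,i}(t').$$
Call the triple *own* if $j=y_i$ and *opposite* otherwise. We omit indices when they are clear. We write $\operatorname{avg}$ for the average over all triples, and $\operatorname{avg}_i$ for the average over $(j,r)$ with $i$ fixed.

Let $z_{j,r}$ be the projection of $w_{j,r}$ onto $\{u,v\}^\perp$. As in Cao et al. (2022), summing the updates gives
$$z_{j,r}(t)=z_{j,r}(0)+\frac1{\sigma_p^2D}\sum_ijy_i\rho_{j,r,i}(t)\xi_i.\tag{2}$$

Let $H_{ik}=\langle\xi_i,\xi_k\rangle/(\sigma_p^2D)$ and $G_{j,r}=s^{-1}H^{-1/2}h_{j,r}(0)\in\mathbb R^n$. Given the data, the entries of $G$ are independent standard normals. Hence $G$ is independent of the data. By (2),
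$$h=sG+jy_i\rho+X,\qquad X_{j,r,i}(t)=s\big((H^{1/2}-I)G_{j,r}\big)_i+\sum_k(H-I)_{ik}\,jy_k\rho_{j,r,k}(t).\tag{3}$$

For $\nu\in\{\pm u,\pm v\}$, define its partner $\nu'$ by $(\pm u)'=\pm v$ and $(\pm v)'=\pm u$. Put
$$\beta_\nu=\frac4n\sum_{i:\mu_i=\nu}\zeta_i,\qquad b_\nu(t)=\frac{\gamma\lambda}n\sum_{i:\mu_i=\nu}\zeta_ig_i(t),\qquad M_\nu(t)=\frac{\bar y_\nu}m\sum_{j,r}j\langle w_{j,r}^{(t)},\nu\rangle_+.$$
For a filter with $j=\bar y_\nu$, let $P_t=\langle w_{j,r}^{(t)},\nu\rangle$ and $Q_t=\langle w_{j,r}^{(t)},\nu'\rangle$. The update rule reads
$$P_{t+1}-P_t=B+cB',\qquad Q_{t+1}-Q_t=cB+B',\tag{4}$$
where
$$B=b_\nu\mathbf 1\{P_t>0\}-b_{-\nu}\mathbf 1\{P_t<0\},\qquad B'=-b_{\nu'}\mathbf 1\{Q_t>0\}+b_{-\nu'}\mathbf 1\{Q_t<0\}.$$

On a test input with patches $\nu$ and $\xi$, the trained network outputs $\bar y_\nu M_\nu(T)+N(\xi)$, where
$$N(\xi)=\frac1m\sum_{j,r}j\langle z_{j,r}(T),\xi\rangle_+.$$

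## Appendix B. Concentration

We use three standard facts (Vershynin, 2018, Theorems 4.4.5, 4.6.1 and 5.2.2). For a $k\times l$ standard Gaussian matrix $\mathbf A$, with probability at least $1-4e^{-l}$, we have $\|\mathbf A\|\lesssim\sqrt k+\sqrt l$, and also $\|\mathbf A^\top\mathbf A/k-I\|\lesssim\sqrt{l/k}$ if $l\le k$. A centered $K$-Lipschitz function of a standard Gaussian vector has sub-Gaussian norm $O(K)$.

**Lemma B.1.** Under Condition 3.1, w.h.p. the following hold for all indices.

1. $\|H-I\|\lesssim\alpha$ and $|(H-I)_{ik}|\lesssim\sqrt{\Lambda/D}$.
2. $|G_{j,r,i}|\lesssim\sqrt\Lambda$, $\;|((H^{1/2}-I)G_{j,r})_i|\lesssim\alpha\sqrt\Lambda$, and $|\langle w_{j,r}^{(0)},\nu\rangle|\lesssim\sigma_0\|\mu\|\sqrt\Lambda$.
3. Each of $G_{y_i,r,i}$, $h_{y_i,r,i}(0)$ and $\langle w_{j,r}^{(0)},\nu\rangle$ is positive for a fraction $1/2+O(\Lambda^{-4})$ of the indices $r$.
4. Each cluster has $(1-p)n/4+O(\sqrt{n\Lambda})$ clean samples and $pn/4+O(\sqrt{n\Lambda})$ flipped samples. Thus $\beta_\nu=q+O(\sqrt{\Lambda/n})=(1+o(1))q$.
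5. At most a fraction $2\Lambda^{-7}\Delta_*$ of the triples have $|G|\le\Lambda^{-7}\Delta_*$.

*Proof.* The operator norm bound is quoted above, and $\|H^{1/2}-I\|\le\|H-I\|$. By the Gaussian, Bernstein or Hoeffding tail bound, each other estimate in 1–4 fails with probability $O(e^{-3\Lambda})$. There are $O(e^{2\Lambda})$ such estimates. Item 5 follows from Chebyshev's inequality, since $P(|G|\le x)\le x$ and $mn\Lambda^{-7}\Delta_*\to\infty$. ∎

From now on we work on this event and take $n$ large. Set $\iota=C(\sigma_0\|\mu\|\sqrt\Lambda+\gamma\lambda)$, with $C$ large enough that $\iota$ bounds $|P_0|$, $|Q_0|$ and the absolute value of every increment in (4). Condition 3.1 gives
$$\iota\lesssim\Lambda^{-9}(\lambda\Delta_*+\alpha).\tag{5}$$

## Appendix C. Scale and Balance of the Loss Derivatives

### C.1 Preliminary Bounds

The first lemma is a perturbed version of a comparison lemma of MZC.

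**Lemma C.1.** Suppose $Y(0)=0$ and $Y(t'+1)=Y(t')+\gamma a(t')\psi(Y(t')+E(t'))$ for $t'<t$, where $0<a_-\le a(t')\le a_+\le1$ and $|E(t')|\le E_0$. Then
$$\Psi^{-1}(a_-\gamma t)-2(E_0+\gamma)\le Y(t)\le\Psi^{-1}(a_+\gamma t)+2(E_0+\gamma).$$
Also, $|\Psi^{-1}(xe^y)-\Psi^{-1}(x)|\le2|y|$ for $x\ge0$, and
$$\gamma\sum_{t'<t}\psi(L_{t'})=2L_t+O(\gamma),\qquad\psi(L_t)\ge\frac1{2+\gamma t},\qquad\frac15\le L\le\Lambda.\tag{6}$$

*Proof.* The bound on $\Psi^{-1}$ holds because $(\log\Psi)'\ge1/2$ on $(0,\infty)$. We have $\Psi'=1/\psi$, and $\log\psi$ is $1$-Lipschitz. By the mean value theorem, each step increases $\Psi(Y)$ by $\gamma a(t')e^y$ for some $|y|\le E_0+\gamma$. Summing and inverting proves the first claim.

For (6), note that $dL_t/dt=\gamma\psi(L_t)/2$ is decreasing, that $e^{L_t}\le1+\gamma t/2$, and that $\Psi(1/5)<1/2$. ∎

The next proof uses the observation of Kou et al. (2023) that active own triples stay active. Put $Y_i=\frac1m\sum_r\rho_{y_i,r,i}$.

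**Lemma C.2.** Under 5(a), for all $i$ and $t\le T$,
$$L_t-O(\Lambda^{-4})\le f_i(t)\le\Psi^{-1}(\gamma t)+O(\Lambda^{-4}).$$
Moreover, $g_i(t)\asymp\psi(L_t)$, $A_i(T)\lesssim L$, and $|sG|+|X|+|f_i-Y_i|\lesssim\Lambda^{-8}$.

*Proof.* We use induction on the statement that $|f_i(t)-L_t|\le2$ for all $i$. Suppose it holds before time $t$. Then $g_i(t')\asymp\psi(L_{t'})$ for $t'<t$, so $A_i(t)\lesssim L$ by (6).

The absolute row sums of $H-I$ are $O(n\sqrt{\Lambda/D})=O(\Lambda^{-9})$. Hence $|sG|+|X|\lesssim\Lambda^{-8}$ up to time $t$. Also $|M_\nu|\le\iota+\lambda\max_iA_i\lesssim\Lambda^{-8}$. By (3), $f_i=Y_i+O(\Lambda^{-8})$ up to time $t$.

If an own triple is active at $t'<t$, its pre-activation increases by at least $\gamma(g_i-O(\Lambda^{-9})\max_kg_k)>0$. So the active fraction $a(t')$ among the own triples of sample $i$ lies in $[1/2-O(\Lambda^{-4}),1]$. Since $Y_i(t'+1)=Y_i(t')+\gamma a(t')g_i(t')$, Lemma C.1 gives the displayed bounds at time $t$. They close the induction because $\Psi^{-1}(\gamma t)\le L_t+2\log2$. ∎

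### C.2 Virtual Sequences

For $A\in\mathbb R$, let
$$F_i(A)=\frac1m\sum_r\mathbf 1\{G_{y_i,r,i}>0\}(sG_{y_i,r,i}+A)-\frac1m\sum_r(sG_{-y_i,r,i}-A)_+.$$
Its slopes lie in $[1/3,2]$. Starting from $\tilde A_i(0)=0$, define
$$\tilde f_i=F_i(\tilde A_i),\qquad\tilde g_i=\psi(\tilde f_i),\qquad\tilde A_i(t+1)=\tilde A_i(t)+\gamma\tilde g_i(t).$$
Let $\tilde\chi=\mathbf 1\{G>0\}$ for own triples and $\tilde\chi(t)=\mathbf 1\{sG>\tilde A_i(t)\}$ for opposite triples. Let $\tilde\rho(t)=\gamma\sum_{t'<t}\tilde g_i(t')\tilde\chi(t')$. These quantities depend only on $G$ and the labels.

**Lemma C.3.** There is a deterministic sequence $\bar g(t)=(1+O(\Lambda^{-4}))\psi(L_t)$ such that w.h.p. the following hold for all indices and all $t\le T$.

1. Both $\tilde f_i(t)$ and $\frac1m\sum_{j,r}\tilde\rho_{j,r,i}(t)$ equal $L_t+O(\Lambda^{-4})$. In particular, $\tilde g_i\asymp\bar g$ and $\tilde A_i\lesssim L$.
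2. $\frac4n\sum_{i:\mu_i=\nu}\zeta_i\tilde g_i(t)=\bar g(t)\big(\beta_\nu+O(\Lambda^{-3}n^{-1/2})\big)$.
3. $\big|\sum_k(H-I)_{ik}y_k\tilde\rho_{j,r,k}(t)\big|\lesssim\alpha\Lambda^{3/2}$.

*Proof.* Let $a_i$ be the fraction of $r$ with $G_{y_i,r,i}>0$. Let $\mathcal G_i$ be the event that $a_i$ and $\max_{j,r}|G_{j,r,i}|$ satisfy the bounds of Lemma B.1. On $\mathcal G_i$, we have $\tilde f_i=a_i\tilde A_i+O(s\sqrt\Lambda)$, and opposite triples have $\tilde\rho\le s|G|+\gamma$. Lemma C.1, applied to $a_i\tilde A_i$, gives item 1.

Given the data and $\bigcap_i\mathcal G_i$, the sequences $\tilde g_i(\cdot)$ are independent, with a common law that does not depend on the data. Let $\bar g(t)$ be their mean. Item 1 gives $|\tilde g_i-\bar g|\lesssim\Lambda^{-4}\bar g$. Hoeffding's inequality and a union bound over $t$ and $\nu$ give item 2.

For item 3, condition on $G$, the labels and $(\xi_k)_{k\ne i}$. The sum over $k\ne i$ is then centered Gaussian. Its variance is $O(\alpha^2\Lambda^2)$ whenever all $\mathcal G_k$ hold and $H$ with row and column $i$ deleted has norm at most $2$. A Gaussian tail bound and a union bound control all these sums. The term $k=i$ is $O(\Lambda^{3/2}/\sqrt D)$. ∎

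We also work on the event of Lemma C.3 from now on.

### C.3 Comparison on Average

**Lemma C.4.** Assume (1). Fix $t\le T$, and suppose $|M_\nu(t')|\le\Lambda^{-6}\Delta_*$ for all $\nu$ and $t'\le t$. Then, at all times up to $t$,
$$\operatorname{avg}|f_i-\tilde f_i|\lesssim\Lambda^{-6}\Delta_*,\qquad\operatorname{avg}|g_i-\tilde g_i|\lesssim\Lambda^{-5}\Delta_*\bar g,\qquad\operatorname{avg}(\rho-\tilde\rho)^2\lesssim\Lambda^{-2}.$$

*Proof.* First note that
$$g_i\lesssim\Lambda\bar g,\qquad A_i\lesssim\Lambda,\qquad\alpha\le\Lambda^{-20}\Delta_*.\tag{7}$$
The first two bounds follow from Lemma C.2 under 5(a), and from $g_i\le1$ and (6) under 5(b). The third follows from (1) and $s\le\Lambda^{-10}$.

For each triple let $X^*=\max_{t'\le t}|X(t')|$, and call the triple *critical* if $s|G|\le X^*$. Let $\phi_i$ be the critical fraction among the triples of sample $i$, and let $\phi=\operatorname{avg}\phi_i$. For a large constant $C$, define
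$$e_i=C\big(\Lambda^{-6}\Delta_*+\operatorname{avg}_iX^*+\Lambda\phi_i\big),\qquad\bar e=\operatorname{avg}e_i.$$
Note that $\gamma\le e_i$. We will bound $\bar e$ in terms of itself. All times below are at most $t$.

*Step 1: $|f_i-F_i(A_i)|\le e_i$.* For a noncritical own triple, (3) and induction on time give $\chi=\tilde\chi$. So $h_+$ differs from its term in $F_i(A_i)$ by at most $X^*$. For a critical own triple, the difference is at most $2A_i+X^*$.

An opposite triple satisfies
$$\min\{A_i,\,sG-X^*\}\le\rho\le A_i.\tag{8}$$
Indeed, $\rho=A_i$ until the triple is first inactive. At that time $\rho\ge sG-X^*$, and $\rho$ never decreases. By (3) and (8), $|h_+-(sG-A_i)_+|\le2X^*$. Summing over the triples and adding the signal term proves the claim.

*Step 2: $|A_i-\tilde A_i|\le3e_i$.* The map $A\mapsto A+\gamma\psi(F_i(A)-e_i)$ is nondecreasing, and $F_i(A+3e_i)\ge F_i(A)+e_i$. Hence $A_i(t')\le\tilde A_i(t')+3e_i$ implies
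$$A_i(t'+1)\le\tilde A_i(t')+3e_i+\gamma\psi\big(F_i(\tilde A_i(t')+3e_i)-e_i\big)\le\tilde A_i(t'+1)+3e_i.$$
The lower bound is symmetric. Since $|\psi'|\le\psi$, we obtain
$$|f_i-\tilde f_i|\le7e_i,\qquad|g_i-\tilde g_i|\lesssim\Lambda\bar g\min\{1,e_i\}.\tag{9}$$

*Step 3: activations rarely disagree.* For each triple put
$$K=\gamma\sum_{t'<t}\big(g_i\mathbf 1\{\chi>\tilde\chi\}+\tilde g_i\mathbf 1\{\chi<\tilde\chi\}\big).$$
For an own triple, $K=0$ if it is noncritical, and $K\lesssim\Lambda$ otherwise.

Now take an opposite triple. When $\chi<\tilde\chi$, we have $A_i\ge\rho\ge sG-X^*$, so $\tilde A_i\in[sG-X^*-3e_i,\,sG)$. At each such time $\tilde A_i$ increases by $\gamma\tilde g_i$. These times therefore contribute at most $X^*+3e_i+\gamma$ to $K$.

When $\chi>\tilde\chi$, we have $A_i\ge sG-3e_i$. By (8) and (3), $\rho\in[sG-X^*-3e_i,\,sG+X^*)$. At each such time $\rho$ increases by $\gamma g_i$, so these times contribute at most $2X^*+3e_i+\gamma$. Altogether, $\operatorname{avg}K\lesssim\bar e$.

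*Step 4: the cross-talk is small.* Let $\omega=g_i\chi-\tilde g_i\tilde\chi$. By (7) and (9),
$$\omega^2/\bar g\lesssim\Lambda^2\bar ge_i+\Lambda\big(g_i\mathbf 1\{\chi>\tilde\chi\}+\tilde g_i\mathbf 1\{\chi<\tilde\chi\}\big).$$
Since $\gamma\sum\bar g\lesssim\Lambda$, Step 3 and the Cauchy–Schwarz inequality give
$$J:=\gamma\sum_{t'<t}(\operatorname{avg}\omega^2)^{1/2}\le\Big(\gamma\sum_{t'<t}\bar g\Big)^{1/2}\Big(\gamma\sum_{t'<t}\frac{\operatorname{avg}\omega^2}{\bar g}\Big)^{1/2}\lesssim\Lambda^2\sqrt{\bar e}.$$
Substitute $\rho=\tilde\rho+\gamma\sum\omega$ into (3). Lemmas B.1 and C.3 yield $X^*\le O(\alpha\Lambda^{3/2})+X'$, where
$$X'_{j,r,i}=\gamma\sum_{t'<t}\Big|\sum_k(H-I)_{ik}y_k\omega_{j,r,k}(t')\Big|.$$
By Minkowski's inequality, $\operatorname{avg}X'^2\le\|H-I\|^2J^2\lesssim\alpha^2\Lambda^4\bar e$.

*Step 5: closing the loop.* By (1), $s\Lambda^{-7}\Delta_*\ge\Lambda^3\alpha$. A critical triple therefore has $|G|\le\Lambda^{-7}\Delta_*$ or $X'\ge\Lambda^3\alpha/2$. Lemma B.1(5) and Markov's inequality give
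$$\phi\lesssim\Lambda^{-7}\Delta_*+\Lambda^{-2}\bar e.$$
By (7), we also have
$$\operatorname{avg}X^*\lesssim\alpha\Lambda^{3/2}+\alpha\Lambda^2\sqrt{\bar e}\lesssim\Lambda^{-6}\Delta_*+\Lambda^{-1}\bar e.$$
Thus $\bar e\lesssim\Lambda^{-6}\Delta_*+\Lambda^{-1}\bar e$. Since $\Lambda\to\infty$, it follows that $\bar e\lesssim\Lambda^{-6}\Delta_*$. The conclusions follow from (9) and $\operatorname{avg}(\rho-\tilde\rho)^2\le J^2$. ∎

## Appendix D. Signal Learning and Noise Memorization

### D.1 Signal Learning

**Lemma D.1.** Suppose all four $b_\nu$ are positive before time $t$. Fix $\nu$ and a filter with $j=\bar y_\nu$. All sums below run over $t'<t$.

1. We have
$$Q_t\le\iota+\sum(cb_\nu-b_{\nu'})_+,\qquad|P_t-cQ_t|\le2\iota+\sin^2\theta\sum\max\{b_\nu,b_{-\nu}\}.$$
2. If $P>0$ at all times before $t$, then
$$P_t-cQ_t=P_0-cQ_0+\sin^2\theta\sum b_\nu,\qquad Q_t\ge\Big(\sum(cb_\nu-b_{\nu'})\Big)_+-\iota.$$
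3. When $P>0$, the increment of $P$ is at least $b_\nu-cb_{\nu'}\mathbf 1\{Q>0\}$, and the increment of $Q$ is at least $cb_\nu-b_{\nu'}$.

*Proof.* Item 3 is immediate from (4). So is the fact that $P-cQ$ has increment $B\sin^2\theta$, which gives both statements about $P-cQ$.

If $Q>0$, its increment is at most $cb_\nu-b_{\nu'}$. If $Q\le0$, its next value is at most $\iota$. This gives the upper bound on $Q_t$.

While $P>0$, the increment of $Q$ is nonnegative whenever $Q\le0$, so $Q\ge-\iota$. Together with item 3, this gives the lower bound. ∎

Say that a filter *belongs to* $\nu$ if $j=\bar y_\nu$ and $P_0>0$. Call it *persistent* if also $P_t>0$ for all $t\le T$. Almost surely each filter belongs to exactly one cluster, and each cluster has $(1/2+o(1))m$ filters. By Lemma D.1, a persistent filter contributes the following to $mM_\nu(T)$, with $P,Q$ taken relative to its own cluster:
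$$P_T\ \text{ if it belongs to }\nu,\qquad0\ \text{ if to }-\nu,\qquad-(Q_T)_+\ \text{ if to }\nu',\qquad O(\iota)\ \text{ if to }-\nu'.\tag{10}$$

**Proposition D.2.** Assume (1), and put $\delta=\Lambda^{-3}\Delta_*$. The conclusions of Lemma C.4 hold up to time $T$, and
$$b_\nu(t)=\frac{\gamma\lambda}4\,\bar g(t)\big(\beta_\nu+O(\delta)\big)>0\qquad(t\le T).\tag{11}$$

*Proof.* By (5) and (7), the hypothesis of Lemma C.4 holds at time $0$. Suppose it holds up to $t$. Lemmas C.3 and C.4 give (11) up to $t$, where positivity uses $\Delta_*\le q$.

Apply Lemma D.1(1) to both $\nu$ and $-\nu$. Every filter then satisfies
$$|P_{t+1}|+|Q_{t+1}|\lesssim\iota+\lambda\Lambda\big(\Delta+\delta+\sqrt{\Lambda/n}\big)\lesssim\Lambda^{-8}\Delta_*.$$
So the hypothesis holds at $t+1$. ∎

### D.2 Noise Memorization

**Lemma D.3.** Under the hypotheses of either theorem, w.h.p. $N(\xi)$ has sub-Gaussian norm $O(V)$ as a function of the test noise. Under those of Theorem 3.2,
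$$\sup_x\big|P_\xi(N(\xi)\le xV)-\Phi(x)\big|=o_P(1).$$

*Proof.* *Tail bound.* We have $\operatorname{avg}\rho(T)^2\lesssim L^2$, by Lemma C.2 or by Proposition D.2 and Lemma C.3. By (2),
$$\sigma_p^2\operatorname{avg}\|z_{j,r}(T)-z_{j,r}(0)\|^2\lesssim\alpha^2L^2.\tag{12}$$
Let $N_0$ be the function $N$ at initialization. Since $|N-N_0|\le\frac1m\sum_{j,r}|\langle z_{j,r}(T)-z_{j,r}(0),\xi\rangle|$, the difference has sub-Gaussian norm $O(\alpha L)$.

W.h.p. the matrix of the $z_{j,r}(0)$ has norm $O(\sigma_0(\sqrt D+\sqrt m))$. Then $N_0$ is Lipschitz in $\xi/\sigma_p$ with constant $O(s/\sqrt m+s/\sqrt D)=O(V)$. Its mean is $\sigma_p(m\sqrt{2\pi})^{-1}\sum_{j,r}j\|z_{j,r}(0)\|$. Over the initialization, this mean is centered with variance $O(s^2/(mD))$, so it is $O(V)$ w.h.p. Gaussian concentration proves the first claim.

*Linearization.* Write $z_{j,r}(T)=z^\parallel_{j,r}+z^\perp_{j,r}$, where $z^\parallel_{j,r}$ is the projection onto the span of the training noises. Let $\mathcal F$ be generated by the data and the inner products of the initial filters with $u,v,\xi_1,\dots,\xi_n$. The $z^\parallel_{j,r}$ are $\mathcal F$-measurable. Given $\mathcal F$, the $z^\perp_{j,r}$ are independent $N(0,\sigma_0^2I)$ vectors in a space of dimension $D-n$.

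The initial value of $z^\parallel_{j,r}$ has norm $s\|G_{j,r}\|/(\sigma_p\sqrt D)=o(\alpha/\sigma_p)$. Put $U_{j,r}=\langle z_{j,r}^\parallel,\xi\rangle$ and $Z_{j,r}=\langle z_{j,r}^\perp,\xi\rangle$. By (12), $\operatorname{avg}U^2=O_P(\alpha^2L^2)$. Given $\mathcal F$ and $\xi$, the $Z_{j,r}$ are independent $N(0,s_\xi^2)$ variables, with $s_\xi=(1+o_P(1))s$.

Define $N^\perp=\frac1m\sum_{j,r}j(Z_{j,r})_+$ and $\bar w=\frac1m\sum_{j,r}jz^\parallel_{j,r}$. The inequality
$$\big|(Z+U)_+-Z_+-U/2-U\operatorname{sgn}(Z)/2\big|\le|U|\,\mathbf 1\{|Z|\le|U|\}$$
gives
$$\mathbb E\Big[\big|N-N^\perp-\tfrac12\langle\bar w,\xi\rangle\big|\ \Big|\ \mathcal F,\xi\Big]\lesssim\sqrt{\frac{\operatorname{avg}U^2}m}+\frac{\operatorname{avg}U^2}{s_\xi}=o_P(V).$$
Here we used $\alpha L/s\le\Lambda^{-9}$. By Markov's inequality, it suffices to prove the limit for $N^\perp+\frac12\langle\bar w,\xi\rangle$. Given the network, these two terms are independent, because they depend on orthogonal projections of $\xi$.

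*The linear term.* By Lemma C.3(1) and Proposition D.2, the numbers $\frac1m\sum_{j,r}\rho_{j,r,i}(T)$ equal $L+o(1)$ in mean square over $i$. Equation (2) and $\|H-I\|=o(1)$ give $\sigma_p\|\bar w\|=(1+o(1))\alpha L$. So the linear term is centered Gaussian with variance $(1+o(1))\alpha^2L^2/4$.

*The initialization term.* Take two independent test noises $\xi,\xi'$. Given these and $\mathcal F$, the vector $(\sqrt m/s)(N^\perp(\xi),N^\perp(\xi'))$ is a normalized sum of $m$ i.i.d. centered vectors, whose third moments are bounded w.h.p. The projections of $\xi$ and $\xi'$ are asymptotically orthogonal, and the positive part of a standard normal has variance $(1-1/\pi)/2$. So this vector converges in law to $N(0,(1-1/\pi)I_2)$.

Let $\varphi_n(x)=\mathbb E_\xi\exp(\mathrm ix\sqrt mN^\perp/s)$. Whenever $x_n\to x$, the joint limit gives
$$\mathbb E\varphi_n(x_n)\to e^{-(1-1/\pi)x^2/2},\qquad\mathbb E|\varphi_n(x_n)|^2\to e^{-(1-1/\pi)x^2}.$$
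Hence $\varphi_n(x_n)$ converges in probability to the first limit.

Pass to any subsequence along which the bounded ratio $s/(\sqrt mV)$ converges. Along it, the conditional characteristic function of $(N^\perp+\frac12\langle\bar w,\xi\rangle)/V$ tends in probability to $e^{-x^2/2}$. Since $\Phi$ is continuous, the second claim follows. ∎

## Appendix E. Proof of Theorem 3.2

**Part 1.** Since $\Psi(L)\le2e^L$, we have $e^{-L}\le4/(\gamma T)$. Under 5(a), Lemma C.2 gives $f_i(T)\ge L-o(1)>0$ for every $i$, which proves both claims. Under 5(b), we use that the loss is $1$-Lipschitz. Lemma C.3 and Proposition D.2 give
$$\widehat L(W^{(T)})\le\frac{4+o(1)}{\gamma T}+O(\Lambda^{-6})\le\frac5{\gamma T}.$$

**Reduction to the signal margins.** Write $M_\nu=M_\nu(T)$. Lemma D.3 gives
$$\mathcal E=\frac14\sum_\nu\Phi(-M_\nu/V)+o_P(1).\tag{13}$$
Chebyshev's inequality gives $\beta_\nu=q+O_P(n^{-1/2})$. The variable $\zeta_i(\mathbf 1\{\mu_i=u\}-\mathbf 1\{\mu_i=v\})$ and its analogue for $-u,-v$ are centered and uncorrelated, with variance $1/2$. Hence
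$$\sqrt n\,(\beta_u-\beta_v,\ \beta_{-u}-\beta_{-v})\Rightarrow\sqrt8\,(Z_1,Z_2).\tag{14}$$

Let $\tau=\frac{\gamma\lambda}4\sum_{t<T}\bar g(t)$. By (6), $\tau\sim\lambda L/2$, so $\tau\Delta/2\sim SV$. By (11) and Lemma D.1, a persistent filter belonging to $\nu$ has
$$Q_T=\tau(c\beta_\nu-\beta_{\nu'})_++O(\iota+\tau\delta),\qquad P_T=\tau\beta_\nu\sin^2\theta+cQ_T+O(\iota+\tau\delta).$$
Uniformly over all filters, persistent or not, $|P_T|+|Q_T|\le O(\iota)+\tau\,O_P(\Delta_*)$.

Suppose that all but $o_P(m)$ filters are persistent. Then (5) and (10) give
$$M_\nu=\frac\tau2\Big[\Delta+c(c\beta_\nu-\beta_{\nu'})_+-(c\beta_{\nu'}-\beta_\nu)_+\Big]+o_P(\tau\Delta_*+\alpha).\tag{15}$$
Below we also use $\alpha\lesssim V$ and $(1-c)q=\Delta/(1+c)$.

**Part 2.** Here $\Delta_*=\Delta$ and $\beta_\nu-c\beta_{\nu'}=\Delta/(1+c)+o_P(\Delta)$. By (11), w.h.p. $b_\nu>cb_{\nu'}$ for all $\nu$ and all times. By Lemma D.1(3), every filter is persistent. Both positive parts in (15) vanish, so
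$$M_\nu/V=(1+o_P(1))S+o_P(1).$$
Now (13) gives $\mathcal E=\Phi(-S)+o_P(1)$. The exponential bound follows from the first claim of Lemma D.3 when $S\ge1$. It is trivial when $S<1$ and $c_0\le\log2$.

**Part 3.** Constants in this part may depend on $\kappa$. We have $\Delta_*\asymp\Delta\asymp n^{-1/2}$ and $\sin^2\theta=\Delta/q\to0$. We first show that almost all filters are persistent.

Put $\epsilon=\max\{\sqrt{\sin\theta},1/\Lambda\}$. For a filter belonging to $\nu$, let $I_t=P_t-(c-\epsilon)Q_t$. While $P>0$, the increment of $I$ is at least
$$b_\nu\sin^2\theta+\epsilon(cb_\nu-b_{\nu'})=\frac{\gamma\lambda\bar g}4\Big((1+o(1))\Delta+\epsilon\,O_P(\Delta)\Big).$$
W.h.p. this is positive for all clusters and times.

Suppose $P>0$ up to time $t$. If $Q_t\le0$, then $P_{t+1}>P_t$. If $Q_t>0$, then $P_t\ge I_t\ge I_0$, so Lemma D.1(3) and (11) give $P_{t+1}\ge I_0-C\gamma\lambda\sqrt{\Lambda/n}$. The filter is therefore persistent if $I_0>C\gamma\lambda\sqrt{\Lambda/n}$.

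Now $I_0=\langle w^{(0)},(\nu-c\nu')+\epsilon\nu'\rangle$. The vector $\nu-c\nu'$ is orthogonal to $\nu'$ and has norm $\|\mu\|\sin\theta=o(\epsilon\|\mu\|)$. Hence the correlation of the Gaussian variables $I_0$ and $P_0$ tends to one.

By (1) and Condition 3.1(4), $s\gtrsim\Lambda^{10}\gamma$. So the standard deviation of $I_0$ is at least
$$\epsilon s\sqrt{\lambda/n}\gtrsim\Lambda^9\gamma\sqrt{\lambda/n}\gg\gamma\lambda\sqrt{\Lambda/n}.$$
Each filter thus fails the persistence criterion with probability $o(1)$. By Markov's inequality, (15) applies.

Since $c\to1$, we have $c\beta_\nu-\beta_{\nu'}=\beta_\nu-\beta_{\nu'}-\Delta/2+o(\Delta)$. By (15), the two values $M_\nu/V$ and $M_{\nu'}/V$ are
$$S\Big[1\pm\Big(\frac{|\beta_\nu-\beta_{\nu'}|}\Delta-\frac12\Big)_++o_P(1)\Big]+o_P(1).$$
The claim follows from (13) and (14). When $S_\infty=\infty$, we also use $P(\Gamma_k=1)=0$.

**Part 4.** Put $\epsilon=\max\{(\sqrt n\Delta)^{1/2},1/\Lambda\}$, which tends to zero. Then $\Delta+\delta=o(\epsilon/\sqrt n)$ and $\iota=o(\tau\epsilon/\sqrt n+\alpha)$. By (14), w.h.p. each of the two pairs can be ordered so that $\beta_\nu-\beta_{\nu'}\ge\epsilon/\sqrt n$.

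For such a pair, (11) gives $b_\nu>b_{\nu'}$ at all times. By Lemma D.1, every filter belonging to $\nu$ is persistent and satisfies
$$\langle w^{(T)},\nu'\rangle\ge\frac{\tau\epsilon}{2\sqrt n}-\iota.$$
Applying Lemma D.1(1) to $\nu'$ shows that every filter with $j=\bar y_{\nu'}$ satisfies $\langle w^{(T)},\nu'\rangle\le O(\iota+\tau\Delta)$. Therefore
$$M_{\nu'}\le-\frac{\tau\epsilon}{6\sqrt n}+O(\iota+\tau\Delta)\le o(V).$$
Two of the four values of $\Phi$ in (13) are thus at least $1/2-o(1)$, which proves part 4.

**The equivalence.** Sufficiency follows from part 2. For necessity, pass to a subsequence along which $S$ and $\sqrt n\Delta$ converge in $[0,\infty]$, with at least one limit finite. One of parts 2–4 then shows that $\mathcal E$ does not tend to zero in probability. ∎

## Appendix F. Proof of Theorem 3.3

The training claims follow from Lemma C.2 exactly as in Appendix E.

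**Cluster weights.** Let $L'_t=\Psi^{-1}(\gamma t)\ge L_t$. The identity $\Psi(L'_t)=2\Psi(L_t)$ gives
$$\frac{\psi(L_t)}{\psi(L'_t)}=2+\frac{2L_t-L'_t-2}{1+e^{L_t}}\le2+(L_t-2)_+e^{-L_t}\le2+e^{-3}<2.05.$$
By Lemmas C.2 and B.1(4),
$$1-3.05p-o(1)\le\frac{4b_\nu(t)}{\gamma\lambda\psi(L'_t)}\le2.05-3.05p+o(1).$$
Since $p\le1/100$, the four weights are positive and their ratios are at most $2.1$.

If $\gamma t\le0.1$, then $L'_t\le0.05$. The same calculation with $e^{0.05}$ in place of $2.05$ bounds the ratios by $1.1$. Finally, (6) shows that $\tau_0:=\sum_{t<T}\min_\nu b_\nu(t)\asymp\lambda L$.

**Upper bound.** We may assume $S_0\ge1$, so that $\iota=o(\lambda)$ by (5). Consider a filter belonging to $\nu$. Up to time $t_0=\lfloor0.1/\gamma\rfloor$ we have $b_\nu>cb_{\nu'}$, so $P$ increases.

At time $t_0$, Lemma D.1(2) gives $P-cQ\gtrsim\lambda$. As long as $P>0$, this quantity keeps increasing and $Q\ge-\iota$. By induction, the filter is persistent.

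Lemma D.1 now gives $P_T\ge\tau_0/2-O(\iota)$ and
$$Q_T\le(2.1/\sqrt2-1)\tau_0+\iota\le0.485\,\tau_0+\iota.$$
By (10), $M_\nu(T)\ge(0.0075-o(1))\tau_0\gtrsim\lambda L$. Since $s\le\alpha\sqrt m$, we have $V\asymp\alpha L$. Lemma D.3 gives $\mathcal E\le2e^{-c_0S_0^2}$.

**Lower bound.** Let $M=\max_\nu|M_\nu(T)|$. Then $M\le\iota+\lambda\max_iA_i(T)\le O(\lambda L)+o(\alpha)$.

As in Kou et al. (2023), we compare $\xi$ with $-\xi$. With $w^\circ=\frac1m\sum_{j,r}jz_{j,r}(T)$, we have $N(\xi)-N(-\xi)=\langle w^\circ,\xi\rangle$. By (3) and Lemma C.2, $y_i\langle w^\circ,\xi_i\rangle\ge L-o(1)$ for every $i$. Since $\sum_i\langle w^\circ,\xi_i\rangle^2\le\sigma_p^2D\|H\|\|w^\circ\|^2$, it follows that $\sigma_p\|w^\circ\|\ge\alpha L/2$.

If $|N(\xi)|>M$, all four signals receive the same prediction, so two of them are misclassified. Hence, for an absolute constant $C'$,
$$\mathcal E\ge\tfrac12P_\xi(|N|>M)\ge\tfrac14P_\xi\big(|\langle w^\circ,\xi\rangle|>2M\big)\ge\tfrac12\Phi(-C'S_0-o(1))\ge\tfrac13\Phi(-2C'S_0).\qquad∎$$
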